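\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath,mathrsfs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}
\title[Brownian motion plus stationary noise]{On representing a semi-Markov tick price as a Brownian motion plus stationary noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a stationary semi-Markov tick-by-tick (log) price can be written as a Brownian motion with constant coefficients plus a stationary noise, the future Brownian increments being independent of the past of price and noise. If the mean residual duration between ticks is bounded, we prove that it always can. In that case the noise can have a finite $p$-th moment if and only if $p<k-2$, where $k\ge3$ is the order of the first non-zero long-run cumulant beyond the variance. Outside exceptional parameters, the noise therefore has no mean in the multiplicative model of Agrawal and Goswami and no variance in the additive model of Fodra and Pham. For the additive model with durations of finite mean, a noise of finite variance exists exactly when the mean residual duration is bounded and one explicit moment identity holds. The existence theorem and the moment threshold also hold for random walks with an exponential moment.
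\end{abstract}
\maketitle

\section{Introduction}
Market microstructure theory has two ways of describing a high-frequency price. The econometric approach regards it as an unobserved \emph{efficient price} plus a stationary \emph{noise} \cite{hasbrouck}. In the benchmark case the efficient price is a Brownian motion and the noise has finite variance \cite{amz}; the noise may be serially dependent and correlated with the efficient price \cite{hansen}. The point process approach models the ticks directly. Fodra and Pham \cite{pham1,pham2} proposed a semi-Markov model of this second kind, noting that it does not have to assume that an efficient price exists. Agrawal and Goswami \cite{agrawal} developed a version with proportional ticks.

The known link between the two approaches is a scaling limit: the rescaled tick price converges in law to a Brownian motion \cite{pham1,swishchuk}. It is then natural to think of the noise as the difference between the tick price and its limit (see \cite{chong}). A limit theorem, however, only makes this difference $o(\sqrt t)$ at time $t$. Exact representations are known for prices that are built from an efficient price in the first place, such as the model with uncertainty zones \cite{robert}.

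Here we determine whether a given semi-Markov price has a Brownian efficient price, and how heavy the tail of its noise must be. Throughout, the Brownian motion has constant drift and volatility, and its future increments are independent of the past of the market. When the mean residual duration is bounded, such an efficient price always exists, and the attainable moments of the noise are exactly those of order $p<k-2$, with $k$ defined in \eqref{k} (Theorem \ref{main}). Typically $k=3$ for proportional ticks and $k=4$ for additive ticks. For additive ticks and durations of finite mean, we also characterise the models that admit a noise of finite variance (Theorem \ref{additive}). We know of no earlier construction of such a stationary coupling, even for the simple random walk.

\section{Price Dynamics}
\subsection{Overview of the model}
The price moves by one tick at a time. Each tick either repeats or reverses the direction of the previous one, at a rate that depends on the time since that tick. We study a process $Y$ whose up and down jumps are $b+a$ and $b-a$, where $a>0$. Two cases are of interest.
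\begin{itemize}
\item In the \emph{multiplicative model} \cite{agrawal}, $Y$ is the log price and $b\pm a=\log(1\pm\delta)$, with $0<\delta<1$.
\item In the \emph{additive model} \cite{pham2}, $Y$ is the price and $b=0$.
\end{itemize}

\subsection{Construction of the underlying process}
Let $h_+,h_-\ge0$ be integrable on bounded subsets of $[0,\infty)$. Put $h=h_++h_-$ and $\bar F(s)=\exp(-\int_0^sh)$. We always assume the following.
\begin{itemize}
\item[(A1)] $\int_0^\infty\bar F(s)\,ds<\infty$, and neither $h_+$ nor $h_-$ vanishes almost everywhere.
\end{itemize}
Let $(\tau,\nu)$ have the law $\PP(\tau\in ds,\nu=\pm1)=h_\pm(s)\bar F(s)\,ds$. Successive ticks are generated by independent copies of this pair: after the duration $\tau$ a tick occurs, and its direction is $\nu$ times the previous direction. We write
\[
p_\pm=\PP(\nu=\pm1),\quad g=\frac{p_+}{p_-},\quad m=E\tau,\quad v=\operatorname{Var}\tau,\quad m_\pm=E[\tau\mid\nu=\pm1].
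\]
The next assumption is made only where it is stated.
\begin{itemize}
\item[(A2)] The mean residual duration $R(s):=E[\tau-s\mid\tau>s]$ is bounded in $s\ge0$.
\end{itemize}
It holds if $\liminf_{s\to\infty}h(s)>0$, and in particular for the Gamma durations fitted in \cite{pham1}.

Let $I_t\in\{-1,1\}$ be the direction of the last tick and $S_t$ the time since that tick. We take the stationary version of the Markov process $(I,S)$, indexed by $t\in\mathbb R$; thus $S_t$ has density $\bar F/m$. This process regenerates at up ticks, with absolutely continuous cycle lengths of finite mean. It is therefore mixing \cite[Chapter VI]{asmussen}, and so ergodic under the unit time shift. Finally, $Y_0=0$, $Y$ is constant between ticks, and it jumps by $b+aI_t$ at a tick time $t$.

\subsection{Law of the underlying process}
Set $L_\pm(\lambda)=E[e^{-\lambda\tau};\nu=\pm1]$ and $L=L_++L_-$.

\begin{lemma}\label{law}
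Under (A1) and (A2) the following hold.
\begin{enumerate}
\item Near the origin, the equation
\begin{equation}\label{char}
\big(1-e^yL(\lambda)\big)\big(1-e^y(L_+(\lambda)-L_-(\lambda))\big)=2e^yL_+(\lambda)(\cosh x-1)
\end{equation}
has a unique analytic solution $\lambda=\Gamma(x,y)$ with $\Gamma(0,0)=0$. It is even in $x$, and at the origin
\[
\Gamma_y=\frac1m,\quad\Gamma_{yy}=\frac v{m^3},\quad\Gamma_{xx}=\frac gm,\quad\Gamma_{xxy}=\frac{g\,(v-m(m_+-m_-))}{m^3}.
\]
\item The number of ticks in $(0,1]$ has an exponential moment, uniformly in the initial state $(i,s)$.
\item Let $\Lambda(z)=\Gamma(az,bz)$. Near $z=0$ there is an analytic map $z\mapsto r_z$ into the bounded measurable functions, real for real $z$, such that $r_0=1$ and
\[
E_{i,s}\big[e^{zY_1}r_z(I_1,S_1)\big]=e^{\Lambda(z)}r_z(i,s)\quad\text{for all }(i,s).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\tau>s$, the variable $\tau-s$ exceeds $2\sup R$ with probability at most $1/2$. By iteration it has an exponential tail, uniformly in $s$. In particular $L_\pm$ are analytic near $0$.

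At the origin, the $\lambda$-derivative of the difference of the two sides of \eqref{char} is $2mp_-\neq0$. The implicit function theorem gives $\Gamma$, and uniqueness shows that it is even in $x$. For $x=0$ the equation reads $L(\lambda)=e^{-y}$, which gives $\Gamma_y$ and $\Gamma_{yy}$. Differentiating \eqref{char} twice in $x$ gives
\[
\Gamma_{xx}(0,y)=-\frac{L_+(\lambda)L(\lambda)}{L_-(\lambda)L'(\lambda)},\qquad\lambda=\Gamma(0,y).
\]
At $\lambda=0$ the right side equals $g/m$, and its logarithmic derivative in $\lambda$ equals $v/m-m_++m_-$. This proves (1). Assertion (2) holds because the ticks after the first one form an ordinary renewal process.

For $i,j\in\{-1,1\}$ let $Q_{i,j}=L_{\pm}(\Lambda(z))e^{z(b+aj)}$, where $\pm$ is the sign of $ij$. Equation \eqref{char} says that $\det(\mathrm{Id}-Q)=0$. Hence $Qc=c$ for the vector with entries $c_1=1$ and $c_{-1}=(1-Q_{1,1})/Q_{1,-1}$. Define
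\[
r_z(i,s)=E\big[e^{z(b+ai\nu)-\Lambda(z)(\tau-s)}c_{i\nu}\mid\tau>s\big].
\]
By the uniform exponential tail, this is analytic in the supremum norm. Also $r_0=1$ and $r_z(i,0)=c_i$.

Let $T_1<T_2<\cdots$ be the positive tick times and $H_t=e^{zY_t-t\Lambda(z)}r_z(I_t,S_t)$. Since $Qc=c$, the sequence $H_{T_l}$ is a martingale. By the definition of $r_z$, the variable $H_t$ is the conditional expectation at time $t$ of the value of $H$ at the next tick. Thus $E_{i,s}H_{1\wedge T_l}=r_z(i,s)$. Letting $l\to\infty$, with domination provided by (2), proves (3).
\end{proof}

The numbers $\kappa_j=\Lambda^{(j)}(0)$ are the long-run cumulants of $Y$ per unit time. In particular
\begin{equation}\label{kappa}
\kappa_1=\frac bm,\qquad\kappa_2=\frac{a^2g}m+\frac{b^2v}{m^3}>0.
\end{equation}
We define
\begin{equation}\label{k}
k:=\inf\{j\ge3:\kappa_j\neq0\}\in\{3,4,\dots,\infty\}.
\end{equation}

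\section{An auxiliary stationary filtering problem}\label{aux}
In this section time is discrete. Let $(J_n)_{n\in\mathbb Z}$ be a stationary ergodic Markov chain on a Polish space, with kernel $\Pi$, and let $\G_n=\sigma(J_l:l\le n)$. For a continuous real function $f$, put $\xi_n=f(J_n)$, $Y_0=0$ and $Y_n-Y_{n-1}=\xi_n$. Throughout the section we assume the following.
\begin{itemize}
\item[(H1)] $\sup_xE_xe^{c|\xi_1|}<\infty$ for some $c>0$.
\item[(H2)] Near $z=0$ there are an analytic function $\Lambda$ and an analytic map $z\mapsto r_z$ into the bounded measurable functions, both real for real $z$, such that $\Lambda(0)=0$, $\Lambda''(0)>0$, $r_0=1$ and $E_x[e^{z\xi_1}r_z(J_1)]=e^{\Lambda(z)}r_z(x)$ for all $x$.
\end{itemize}
The numbers $\kappa_j$ and $k$ are defined from $\Lambda$ as above.

A \emph{stationary noise} for $Y$ is a real sequence $(Z_n)$, on an extension of the probability space, with two properties. First, $(J_n,Z_n)_{n\in\mathbb Z}$ is stationary. Second, for $X=Y+Z$, the increment $X_{n+1}-X_n$ is normally distributed and independent of $\F_n=\sigma(J_l,Z_l:l\le n)$.

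For small real $\theta$ and $n\ge0$, (H2) gives
\begin{equation}\label{W}
E[W_n(\theta)\mid\G_0]=1,\qquad W_n(\theta):=e^{\ii\theta Y_n-n\Lambda(\ii\theta)}\frac{r_{\ii\theta}(J_n)}{r_{\ii\theta}(J_0)}.
\end{equation}
Taking $\theta$ of order $n^{-1/2}$ shows that $(Y_n-n\kappa_1)/\sqrt n$ converges in law to $N(0,\kappa_2)$. Since $Z_n-Z_0$ is tight, the increments of $X$ must have the law $N(\kappa_1,\kappa_2)$. After an affine change of $f$, we assume for the rest of the section that $\kappa_1=0$ and $\kappa_2=1$.

Let $\gamma$ be the standard normal density. Suppose that $Z_n$ has a conditional density $\rho_n$ given $\G_n$. The identity $Z_{n+1}+\xi_{n+1}=Z_n+(X_{n+1}-X_n)$ then leads to the linear equation
\begin{equation}\label{filter}
E[\rho_{n+1}(y-\xi_{n+1})\mid\G_n]=(\rho_n*\gamma)(y).
\end{equation}
We first solve this equation and then recover the noise from the solution. We write $\jb y=1+|y|$ and $\hat\phi(\theta)=\int e^{\ii\theta y}\phi(y)\,dy$. The symbol $\asymp$ means that the ratio of two quantities lies between two positive constants.

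\begin{theorem}\label{filterthm}
Let $q$ be an integer with $3\le q\le k$. There are a probability density $\phi(y)\asymp\jb y^{1-q}$ and jointly measurable probability densities $\rho_n(y)=\rho(y;J_n,J_{n-1},\dots)$ such that the following hold.
\begin{enumerate}
\item $\frac12\phi\le\rho_n\le\frac32\phi$.
\item Equation \eqref{filter} is satisfied.
\end{enumerate}
\end{theorem}

\begin{proof}
The plan is to start from a wide fixed density, which nearly solves \eqref{filter}, and to cancel its defect separately on each dyadic band of frequencies. The width will be $1/\varepsilon$, for a small $\varepsilon\in(0,1)$. Constants $C$ depend neither on $\varepsilon$ nor on the indices below.

\medskip\noindent\textbf{The fixed density.}
Let $\eta$ be a Schwartz probability density with $\hat\eta$ supported in $[-1,1]$. Let $\psi$ be the convolution of $\eta$ with the probability density proportional to $\jb y^{1-q}$. Then $\psi(y)\asymp\jb y^{1-q}$. Also $\psi*\psi\le C\psi$, because one of $|x|$ and $|y-x|$ is at least $|y|/2$. Put $\phi(y)=\varepsilon\psi(\varepsilon y)$. Then
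\begin{equation}\label{phi}
\phi*\phi\le C\phi,\qquad\operatorname{supp}\hat\phi\subset[-\varepsilon,\varepsilon].
\end{equation}

\medskip\noindent\textbf{Decomposition of the defect.}
The analytic function $d(\theta)=e^{-\theta^2/2}-e^{\Lambda(\ii\theta)}$ is $O(|\theta|^q)$ at the origin, since $q\le k$. Fix an even smooth function $\chi$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. For $j\ge0$ let
\[
\varepsilon_j=2^{-j}\varepsilon,\qquad\chi_j(\theta)=\chi(\theta/\varepsilon_j)-\chi(\theta/\varepsilon_{j+1}).
\]
The function $\chi_j$ is supported in $\varepsilon_j/2\le|\theta|\le2\varepsilon_j$, and $\sum_j\chi_j(\theta)=1$ for $0<|\theta|\le\varepsilon$. For a state $x$ and an integer $l\ge0$, define $A_x$ and $B_{j,l,x}$ by
\begin{equation}\label{AB}
\hat A_x(\theta)=\chi(\theta/\varepsilon)(r_{\ii\theta}(x)-1),\qquad
\hat B_{j,l,x}(\theta)=\chi_j(\theta)\,d(\theta)\,e^{-l\theta^2/2}\,r_{\ii\theta}(x).
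\end{equation}
These are real functions with integral zero. By Lemma \ref{kernel},
\begin{equation}\label{ABbound}
|A_x(y)|\le C\varepsilon^2\jb{\varepsilon y}^{-q},\qquad
|B_{j,l,x}(y)|\le C\varepsilon_j^{q+1}e^{-l\varepsilon_j^2/16}\jb{\varepsilon_jy}^{-q}.
\end{equation}

\medskip\noindent\textbf{Martingale weights.}
A correction created at time $t$ stays centred at the price level $Y_t$. If $Y$ leaves that level too fast, the correction lands in the tail of $\phi$ and may destroy positivity. We remove it on this event by means of a martingale weight. For $t\in\mathbb Z$ let
\[
\Omega_{j,t}=\big\{\varepsilon_j|Y_{t+l}-Y_t|\le C_0(1+l\varepsilon_j^2)\text{ for all }l\ge1\big\}.
\]
We claim that for some constant $C_0$, this event has conditional probability at least $1/2$ given any value of $J_t$.

It suffices to take $t=0$. Let $r'$ be the derivative of $r_z$ at $z=0$, which is a bounded function. Differentiating (H2) shows that $N_l=Y_l+r'(J_l)-r'(J_0)$ is a martingale under every $\PP_x$. By (H1), its increments have uniformly bounded second moments. The numbers $c_l=\varepsilon_j/(1+l\varepsilon_j^2)$ decrease and satisfy $\sum_{l\ge1}c_l^2\le1$. The H\'ajek--R\'enyi inequality for martingales \cite{chow} gives
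\[
\PP_x\Big(\sup_{l\ge1}c_l|N_l|\ge u\Big)\le u^{-2}\sum_{l\ge1}c_l^2E_x(N_l-N_{l-1})^2\le Cu^{-2}.
\]
Since $Y_l-N_l$ is bounded, the claim follows.

For $n\ge t$ define
\[
M^j_{t,n}=\frac{\PP(\Omega_{j,t}\mid\G_n)}{\PP(\Omega_{j,t}\mid\G_t)},
\]
using the versions given by the kernel $\Pi$. This is a martingale in $n$ that starts at $1$ and takes values in $[0,2]$. It vanishes unless $\varepsilon_j|Y_n-Y_t|\le C_0(1+(n-t)\varepsilon_j^2)$.

\medskip\noindent\textbf{Definition and positivity of $\rho_n$.}
Set
\[
D_n(y)=\sum_{j\ge0}\sum_{t<n}M^j_{t,n}\,B_{j,\,n-t-1,\,J_t}(y+Y_n-Y_t),\qquad
\rho_n=\phi+\phi*(A_{J_n}+D_n).
\]
If $M^j_{t,n}\ne0$ and $l=n-t$, then
\[
\jb{\varepsilon_j(y+Y_n-Y_t)}^{-q}\le C(1+l\varepsilon_j^2)^q\jb{\varepsilon_jy}^{-q}.
\]
Moreover $\sum_{l\ge1}(1+l\varepsilon_j^2)^qe^{-(l-1)\varepsilon_j^2/16}\le C\varepsilon_j^{-2}$. By \eqref{ABbound}, the sum of the absolute values of the terms of $D_n(y)$ is therefore at most
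\[
C\sum_{j\ge0}\varepsilon_j^{q-1}\jb{\varepsilon_jy}^{-q}\le C\varepsilon^{q-1}\jb{\varepsilon y}^{1-q}\le C\varepsilon^{q-2}\phi(y).
\]
For the first inequality, sum two geometric series, over $\varepsilon_j|y|\le1$ and over $\varepsilon_j|y|>1$.

Thus $|A_{J_n}+D_n|\le C\varepsilon\phi$, and \eqref{phi} gives $|\rho_n-\phi|\le C\varepsilon\phi$. We fix $\varepsilon$ so small that assertion (1) holds. Every term of $A_{J_n}+D_n$ has integral zero, whatever its weight, so $\rho_n$ is a probability density.

\medskip\noindent\textbf{Verification of the equation.}
Here conditioning on $\G_n$ means integrating $J_{n+1}$ against $\Pi(J_n,\cdot)$. By Fourier uniqueness it suffices to show that
\begin{equation}\label{fourier}
E[e^{\ii\theta\xi_{n+1}}\hat\rho_{n+1}(\theta)\mid\G_n]=e^{-\theta^2/2}\hat\rho_n(\theta)\quad\text{for all }\theta.
\end{equation}
Both sides vanish for $|\theta|>\varepsilon$. For $|\theta|\le\varepsilon$ we have $\hat\rho_n=\hat\phi\cdot(r_{\ii\theta}(J_n)+\hat D_n)$, and
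\[
e^{\ii\theta\xi_{n+1}}\hat D_{n+1}(\theta)=\sum_{j\ge0}\sum_{t\le n}M^j_{t,n+1}\,e^{-\ii\theta(Y_n-Y_t)}\chi_j(\theta)d(\theta)e^{-(n-t)\theta^2/2}r_{\ii\theta}(J_t).
\]
This series is dominated by a convergent deterministic series, and all its factors except the weights are $\G_n$-measurable. Using the martingale property and separating the terms with $t=n$, we obtain
\[
E[e^{\ii\theta\xi_{n+1}}\hat D_{n+1}(\theta)\mid\G_n]=e^{-\theta^2/2}\hat D_n(\theta)+d(\theta)r_{\ii\theta}(J_n).
\]
By (H2), $E[e^{\ii\theta\xi_{n+1}}r_{\ii\theta}(J_{n+1})\mid\G_n]=(e^{-\theta^2/2}-d(\theta))r_{\ii\theta}(J_n)$. Adding these two identities gives \eqref{fourier}, and hence assertion (2).
\end{proof}

\begin{theorem}\label{discrete}
Under (H1) and (H2) the following hold.
\begin{enumerate}
\item For every integer $q$ with $3\le q\le k$, there is a stationary noise such that $\PP(|Z_0|>x)\asymp x^{2-q}$ for $x\ge1$.
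\item If $k<\infty$, every stationary noise satisfies $E|Z_0|^{k-2}=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Existence.}
Take $\rho$ from Theorem \ref{filterthm}. We define a Markov transition on pairs $(\omega,\zeta)$, where $\omega=(\omega_0,\omega_{-1},\dots)$ is a past of the chain and $\zeta\in\mathbb R$. First add an independent standard normal variable to $\zeta$, and call the result $y$. Next draw a state $x$ from
\[
\frac{\rho(y-f(x);x,\omega)}{(\rho(\cdot\,;\omega)*\gamma)(y)}\,\Pi(\omega_0,dx),
\]
which is a probability measure by \eqref{filter}. The new pair is $((x,\omega),\,y-f(x))$.

Suppose that $(\omega,\zeta)$ has the law $\PP(d\omega)\rho(\zeta;\omega)\,d\zeta$. Given $\omega$, the variable $y$ then has density $\rho(\cdot\,;\omega)*\gamma$. Hence $(\omega,x,y)$ has the law
\[
\PP(d\omega)\,\Pi(\omega_0,dx)\,\rho(y-f(x);x,\omega)\,dy,
\]
so the initial law is invariant. The corresponding two-sided stationary chain yields a sequence $(J_n,Z_n)$ in which $J$ has its prescribed law. The increment $X_{n+1}-X_n=Z_{n+1}+\xi_{n+1}-Z_n$ is the normal variable drawn in the transition, so it is independent of $\F_n$. The density of $Z_0$ lies between $\phi/2$ and $3\phi/2$. This proves (1).

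\medskip\noindent\textbf{Conditional moments of a noise.}
Suppose now that a stationary noise has $E|Z_0|^{k-2}<\infty$. For small real $\theta$ let
\[
U_n(\theta)=\frac{E[e^{\ii\theta Z_n}\mid\G_n]}{r_{\ii\theta}(J_n)},\qquad
\Delta(\theta)=-\frac{\theta^2}2-\Lambda(\ii\theta)=-\frac{\kappa_k(\ii\theta)^k}{k!}+O(|\theta|^{k+1}).
\]
The variable $X_n-X_0$ has the law $N(0,n)$ and is independent of $\F_0$. Therefore $E[W_nU_n\mid\G_0]=e^{n\Delta}U_0$. Combining this with \eqref{W}, we get for every deterministic $Q=Q(\theta)$
\begin{equation}\label{key}
E[W_n(U_n-Q)\mid\G_0]-(U_0-Q)=(e^{n\Delta}-1)U_0.
\end{equation}
By Taylor's formula and dominated convergence,
\begin{equation}\label{taylor}
E\Big|U_n(\theta)-\sum_{j=0}^{k-2}u_n^j(\ii\theta)^j\Big|=o(|\theta|^{k-2})\quad\text{as }\theta\to0,
\end{equation}
where each $(u^j_n)_n$ is a real, integrable, stationary sequence adapted to $(\G_n)$, and $u^0_n=1$. The left side of \eqref{taylor} does not depend on $n$.

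We show by induction that each $u^j_n$ is a deterministic constant $u^j$. Let $1\le j\le k-2$ and suppose this is known for the smaller indices. Apply \eqref{key} with $n=1$ and $Q=\sum_{l<j}u^l(\ii\theta)^l$, divide by $(\ii\theta)^j$, and let $\theta\to0$. The variable $W_1$ is bounded and tends to $1$, while $(U_n-Q)/(\ii\theta)^j\to u_n^j$ in $L^1$. The right side tends to $0$ because $j<k$. Hence $E[u_1^j\mid\G_0]=u_0^j$. So $(u_n^j)_n$ is a stationary martingale, and it is constant by Lemma \ref{constant}.

\medskip\noindent\textbf{The contradiction.}
Take $Q=\sum_{j\le k-2}u^j(\ii\theta)^j$ and $\theta=n^{-1/2}$ in \eqref{key}, and let $n\to\infty$. The variables $W_n(\theta)$ are uniformly bounded. By \eqref{taylor}, the expectation of the left side is $o(\theta^{k-2})$. Since $EU_0(\theta)\to1$, the expectation of the right side is asymptotic to $-\kappa_k\ii^k\theta^{k-2}/k!$. This contradicts $\kappa_k\ne0$ and proves (2).
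\end{proof}

\begin{remark}
Prescribing the conditional law of a hidden variable, so that an observed process has a given law in its own filtration, is an old idea. It underlies the Markov functions of Rogers and Pitman \cite{rogers} and the undetectable insider trading of Kyle \cite{kyle} and Back \cite{back}. The dyadic splitting is the usual Littlewood--Paley decomposition. The contribution of Theorem \ref{filterthm} is an exact solution of \eqref{filter} that is both positive and stationary.
\end{remark}

The obstruction remains if stationarity of the noise is given up.

\begin{corollary}
Let $k<\infty$. Let $(X_n)_{n\ge0}$ be a sequence such that $X_{n+1}-X_n$ has a fixed normal law and is independent of $\G_n\vee\sigma(X_0,\dots,X_n)$. Then
\[
\frac1n\sum_{l=1}^nE|X_l-Y_l|^{k-2}\longrightarrow\infty.
\]
\end{corollary}

\begin{proof}
Suppose that the averages are bounded along a subsequence. Put $Z_l=X_l-Y_l$ for $l\ge0$ and $Z_l=0$ otherwise. Shift $(J_l,Z_l)_{l\in\mathbb Z}$ by an independent index uniform on $\{1,\dots,n\}$. Along the subsequence, the shifted laws are tight in the product topology.

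Any limit point is stationary and gives $J$ its prescribed law. The increments $Z_{l+1}-Z_l+f(J_{l+1})$ are continuous functions of the sequence, so in the limit they are still normal and independent of the past. By Fatou's lemma the limit has $E|Z_0|^{k-2}<\infty$, contrary to Theorem \ref{discrete}.
\end{proof}

\begin{remark}
A random walk with non-degenerate steps and an exponential moment satisfies (H1) and (H2), with $J_n=\xi_n$ and $r_z=1$. The simple random walk has $k=4$. It can thus be coupled with a Gaussian walk, without anticipating it, so that the difference is stationary with a tail of order $x^{-2}$; a finite variance is impossible. For Poisson steps $k=3$, the tail is of order $x^{-1}$, and a finite mean is impossible.

The coupling of Koml\'os, Major and Tusn\'ady \cite{kmt} answers a different question. It bounds the running maximum of the error by $O(\log n)$, and it uses the future. Our independence condition is the causality condition of optimal transport \cite{lassalle}. Donsker's theorem holds in the associated adapted topology \cite{bartl}, but that result concerns the error divided by $\sqrt n$.
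\end{remark}

\section{The efficient price and the microstructure noise}
\subsection{Formulation of the problem}
We return to the tick process $(I,S,Y)$ in continuous time. A \emph{Brownian efficient price} is a continuous process $(X_t)_{t\in\mathbb R}$, on an extension of the probability space, such that the following hold for the noise $Z=X-Y$.
\begin{itemize}
\item[(E1)] The process $(I,S,Z)$ is stationary.
\item[(E2)] For some constants $\mu\in\mathbb R$ and $\sigma>0$, and for every $t$, the process $(X_{t+u}-X_t)_{u\ge0}$ is a Brownian motion with drift $\mu$ and volatility $\sigma$, independent of $(I_u,S_u,Z_u)_{u\le t}$.
\end{itemize}

\medskip\noindent\textbf{Financial interpretation.}
By (E1), the quoted price does not drift away from the efficient price. By (E2), nothing in the past of the market predicts future news. No independence between the noise and the efficient price is required. The law of the quoted price is left unchanged, so tick data cannot distinguish the enlarged model from the original one. In the multiplicative model, $e^X$ is a Black--Scholes price.

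\subsection{Existence and the moment threshold}
\begin{theorem}\label{main}
Assume (A1) and (A2), and let $k$ be given by \eqref{k}. Then the following hold.
\begin{enumerate}
\item A Brownian efficient price exists. Every such price has $\mu=\kappa_1$ and $\sigma^2=\kappa_2$, as given in \eqref{kappa}.
\item For every integer $q$ with $3\le q\le k$, there is one with $\PP(|Z_0|>x)\le Cx^{2-q}$ for all $x>0$.
\item If $k<\infty$, every Brownian efficient price has $E|Z_0|^{k-2}=\infty$.
\end{enumerate}
Consequently, for $0<p<\infty$, there is a Brownian efficient price with $E|Z_0|^p<\infty$ if and only if $p<k-2$.
\end{theorem}

\begin{proof}
Let $J_n$ be the path $(I_{n-1+u},S_{n-1+u},Y_{n-1+u}-Y_{n-1})_{0\le u\le1}$, regarded as a point of the Skorokhod space. Let $f$ be the final value of its third coordinate. Then $(J_n)$ is a stationary ergodic Markov chain whose kernel depends only on $(I_n,S_n)$. By Lemma \ref{law}, it satisfies (H1) and (H2). A Brownian efficient price, sampled at integer times, gives a stationary noise in the sense of Section \ref{aux}. This identifies $\mu$ and $\sigma$, and Theorem \ref{discrete}(2) proves (3).

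For (2), take the noise of Theorem \ref{discrete}(1). Join the points $X_n=Y_n+Z_n$ by independent Brownian bridges of variance parameter $\kappa_2$. Let $\mathscr H_t$ be generated by $(J_n,Z_n)_{n\le t}$ and by the increments of $X$ before time $t$. The increments of $X$ after time $t$ then form a Brownian motion independent of $\mathscr H_t$.

We now delay the tick process by one unit of time. With $n=\lfloor t\rfloor$, put
\[
(I'_t,S'_t)=(I_{t-1},S_{t-1}),\qquad Z'_t=X_t-Y_{t-1}=Z_n+(X_t-X_n)+(Y_n-Y_{t-1}).
\]
Since $t-1\in[n-1,n)$, these variables are $\mathscr H_t$-measurable, so (E2) holds for the delayed process. The last two terms of $Z'_t$ have exponential tails uniformly in $t$. Hence $\PP(|Z'_t|>x)\le Cx^{2-q}$.

The law of $(I',S',Z')$ is invariant under integer shifts. Shifting time by an independent variable uniform on $[0,1]$ makes it stationary, and preserves (E2) and the tail bound. The shifted $(I',S')$ has the law of $(I,S)$, because the latter is stationary. Subtracting the same random constant from both prices restores the normalisation $Y_0=0$ without changing the noise. This proves (2), and the case $q=3$ gives the existence claimed in (1).
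\end{proof}

\begin{remark}
The Brownian requirement is what forces heavy tails. The process $Y_t+r'(I_t,S_t)-\kappa_1t$ is a martingale that differs from $Y_t-\kappa_1t$ by a bounded stationary term. In the additive model this is the long-horizon mean price of \cite{pham2}. That martingale, however, moves by jumps.
\end{remark}

\section{The critical moment in the two models}
\subsection{The multiplicative model}
\begin{corollary}\label{mult}
Consider the multiplicative model under (A1) and (A2). Suppose that $v\neq m(m_+-m_-)$, as is the case whenever $\tau$ and $\nu$ are independent. Then $k=3$ for every $\delta\in(0,1)$, with at most one exception. For these $\delta$, a noise with $\PP(|Z_0|>x)\le C/x$ exists, and every Brownian efficient price has $E|Z_0|=\infty$.
\end{corollary}

\begin{proof}
Here $\delta=\tanh a$ and $b=-\log\cosh a<0$. Since $\Gamma$ is even in $x$,
\[
\kappa_3=a^2b\,\big(3\Gamma_{xxy}+(b/a)^2\,\Gamma_{yyy}\big),
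\]
with the derivatives taken at the origin. They do not depend on $\delta$, and $\Gamma_{xxy}\ne0$ by Lemma \ref{law}. By strict convexity of $\log\cosh$, the ratio $(b/a)^2$ is strictly increasing in $a$. So $\kappa_3$ vanishes for at most one $\delta$, and Theorem \ref{main} applies.
\end{proof}

\subsection{The additive model}
When $b=0$ the function $\Lambda$ is even, so $k$ is even or infinite. In this model (A2) is itself necessary for a noise of finite variance.

\begin{theorem}\label{additive}
Consider the additive model under (A1) alone. Then the following hold.
\begin{enumerate}
\item For $2\le p<\infty$, a Brownian efficient price with $E|Z_0|^p<\infty$ exists if and only if (A2) holds and $p<k-2$.
\item A Brownian efficient price with $EZ_0^2<\infty$ exists if and only if (A2) holds and
\begin{equation}\label{identity}
m+\frac vm=(g+2)m_+-m_--\frac m{3g}.
\end{equation}
In that case every moment of order $p<4$ is attainable.
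\end{enumerate}
\end{theorem}

\begin{proof}
We may take $a=1$. In view of Theorem \ref{main}, it suffices to show that $EZ_0^2<\infty$ implies (A2), and that under (A2) the identity \eqref{identity} is equivalent to $\kappa_4=0$.

\medskip\noindent\textbf{Necessity of (A2).}
Let $(\G_t)$ be the usual augmentation of the filtration of $(I,S)$, and consider $t\ge0$. Put $\alpha=E\nu\in(-1,1)$ and
\[
N_t=Y_t+I_t\,\beta(S_t),\qquad\beta(s)=\frac{E[\nu\mid\tau>s]}{1-\alpha}.
\]
Between two consecutive ticks, the first in direction $i$, the process $N$ changes by $i(\nu-\alpha)/(1-\alpha)$. This has mean $0$ and variance $g$. Also, $N_t$ is the conditional expectation of the value of $N$ at the next tick. Hence $N$ is a martingale, as in the proof of Lemma \ref{law}.

The number of ticks up to time $t$ is asymptotic to $t/m$. By the martingale invariance principle, $Y_t/\sqrt t$ converges in law to $N(0,g/m)$ (see also \cite{pham1}). So any Brownian efficient price has $\mu=0$ and $\sigma^2=g/m$.

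Suppose that $EZ_0^2<\infty$. By (E2), $E[X_t\mid\G_t]$ and $E[X_t^2\mid\G_t]-\sigma^2t$ are martingales, of which we take right-continuous versions. The martingale
\[
E[X_t\mid\G_t]-N_t=E[Z_t\mid\G_t]-I_t\beta(S_t)
\]
is stationary, so it is constant by Lemma \ref{constant}. Adding a constant to $X$, we may assume that $E[X_t\mid\G_t]=N_t$. Then $V_t:=\operatorname{Var}(Z_t\mid\G_t)$ is stationary and non-negative, and $V_t+N_t^2-\sigma^2t$ is a martingale.

Let $T_1$ be the first positive tick time and define
\[
w(s)=E\big[(N_{T_1}-N_0)^2\mid S_0=s\big]-\sigma^2R(s).
\]
The first term is bounded by a constant $C$, and $w(0)=g-\sigma^2m=0$. Consider $N_t^2-\sigma^2t+w(S_t)$, conditionally on $\G_0$. Sampled at the tick times it is a martingale, and at any time it is the conditional expectation of its value at the next tick. It is therefore a local martingale.

By subtraction, $V_t-w(S_t)$ is a stationary local martingale bounded below by $-C$. By Lemma \ref{constant} it equals a constant $c$. Since $V_t\ge0$, we obtain $\sigma^2R(S_t)\le c+C$ almost surely. The variable $S_t$ has a positive density on $(0,\infty)$ and $R$ is continuous, so (A2) holds.

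\medskip\noindent\textbf{The fourth cumulant.}
Under (A2), equation \eqref{char} with $y=0$ reads
\[
\Phi(\Lambda(z))=\cosh z-1,\qquad\Phi:=\frac{(1-L)(1-L_++L_-)}{2L_+}.
\]
Write $\Phi(\lambda)=\Phi_1\lambda+\Phi_2\lambda^2+O(\lambda^3)$. The expansions
\[
1-L=m\lambda-\tfrac12(m^2+v)\lambda^2+O(\lambda^3),\qquad L_\pm=p_\pm(1-m_\pm\lambda)+O(\lambda^2)
\]
give
\[
\Phi_1=\frac mg,\qquad\frac{2\Phi_2}{\Phi_1}=-m-\frac vm+(g+2)m_+-m_-.
\]
Comparing the coefficients of $z^2$ and $z^4$ gives $\Phi_1\kappa_2=1$ and $\Phi_1\kappa_4+6\Phi_2\kappa_2^2=1$. Thus $\kappa_4=0$ if and only if $2\Phi_2/\Phi_1=\Phi_1/3$, which is \eqref{identity}. In that case $k\ge6$.
\end{proof}

\begin{remark}
The criterion is easy to apply.
\begin{enumerate}
\item If the durations are lognormal, Pareto with finite mean, or Weibull with shape below one, then $R$ is unbounded. No noise of finite variance exists.
\item If $\tau$ and $\nu$ are independent, \eqref{identity} becomes $v/m^2=g-1/(3g)$. It fails for every duration law once the mean reversion is strong enough that $g\le1/\sqrt3$. It holds, for example, when $g=1$ and $\tau$ is Gamma with shape $3/2$.
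\item In the model with uncertainty zones \cite{robert}, with unit volatility and unit jumps, $\tau$ is the exit time of a Brownian motion from $(-g,1)$, and $\nu=1$ means exit at $1$. The noise is bounded, so \eqref{identity} must hold. Indeed $m=g$, $v=g(1+g^2)/3$, $m_+=(1+2g)/3$ and $m_-=g(2+g)/3$, so both sides equal $(1+3g+g^2)/3$.
\item The Euribor estimates in the arXiv version of \cite{pham1} are $\alpha=-0.875$ and the Gamma laws of its Table 2. With these values the two sides of \eqref{identity} are about $2070$ and $530$. The fitted model therefore has a Brownian efficient price, but none whose noise has finite variance.
\end{enumerate}
\end{remark}

\section{Conclusion}
In \cite{pham1}, a Brownian motion arises from the semi-Markov price as a scaling limit. We have shown that, under (A1) and (A2), it can be placed on the same probability space as the unscaled price, unanticipated by the market and at a stationary distance from that price. The first non-Gaussian cumulant decides which moments this distance can have. Outside the exceptional parameters of Section 5, these tick models are incompatible with a Brownian efficient price observed with noise of finite variance.

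Several questions remain. When (A2) fails, we have treated neither the multiplicative model nor moments of order $p<2$ in the additive model. Our construction attains the best tail exponent, but we have not tried to minimise the typical size of the noise. Finally, the impossibility results concern constant volatility, and do not apply to efficient prices with stochastic volatility.

\appendix
\section{}
\begin{lemma}\label{kernel}
For all sufficiently small $\varepsilon$, the functions defined in \eqref{AB} satisfy \eqref{ABbound}, with $C$ independent of $\varepsilon$, $j$, $l$ and $x$.
\end{lemma}

\begin{proof}
Suppose that $u\mapsto\hat G(\lambda u)$ is smooth and supported in $[-2,2]$, and that its derivatives of orders $0,\dots,q$ are bounded by $K$. Fourier inversion and $q$ integrations by parts give $|G(y)|\le CK\lambda\jb{\lambda y}^{-q}$.

For $A_x$ take $\lambda=\varepsilon$. Since $r_0=1$ and $r_z$ is analytic in the supremum norm, we can take $K=C\varepsilon$.

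For $B_{j,l,x}$ take $\lambda=\varepsilon_j$, so that only $1/2\le|u|\le2$ matters. On this set, the derivatives of orders $0,\dots,q$ of $d(\varepsilon_ju)$ are at most $C\varepsilon_j^q$. Those of $\chi_j(\varepsilon_ju)r_{\ii\varepsilon_ju}(x)$ are at most $C$. Those of $e^{-l\varepsilon_j^2u^2/2}$ are at most $C(1+l\varepsilon_j^2)^qe^{-l\varepsilon_j^2/8}\le Ce^{-l\varepsilon_j^2/16}$. So we can take $K=C\varepsilon_j^qe^{-l\varepsilon_j^2/16}$.
\end{proof}

\begin{lemma}\label{constant}
Let $H_0$ be a real function of the past of a stationary ergodic process, and let $H_t$ be its shift by $t\ge0$, in discrete or continuous time. If $H$ has a version that is a martingale, or a local martingale bounded below, then $H_t$ almost surely equals a deterministic constant.
\end{lemma}

\begin{proof}
In the first case $H$ is bounded in $L^1$. In the second case it is a supermartingale bounded below on each event $\{H_0\le K\}$. Either way $H_t$ converges in probability to a finite limit, so $H_{t+u}-H_t\to0$ in probability for each $u$. By stationarity, $H_u=H_0$ almost surely. Ergodicity now shows that $H_0$ is constant.
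\end{proof}

\end{document}
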